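\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\Nb}{\mathcal{N}}
\newcommand{\wid}{\mathsf{m}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Beyond Dudley's Bound:\\ Sigmoidal Multi-Layer Perceptrons on Convex Bodies}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Chu and Kuo classify a convex set with one hidden layer by assigning a steep sigmoid to each facet of a circumscribed polytope. For convex bodies in the unit ball of $\R^d$ and error $\varepsilon$, this takes order $\varepsilon^{-(d-1)/2}$ units in the worst case, which is Dudley's bound. We study how far this count can be lowered by one logistic hidden layer with unrestricted real weights, whose decision set must contain the body and lie within $\varepsilon$ of it. In every fixed dimension $d\ge3$, the worst case over all convex bodies drops by a positive power of $\log(1/\varepsilon)$. For bodies with principal curvatures at most a fixed constant $1/r\ge4$, the worst-case width is $\varepsilon^{-(d-1)/2}/\log(1/\varepsilon)$, up to a power of $\log\log(1/\varepsilon)$. In $\R^3$, no Boolean combination of half-spaces achieves such a saving. The construction is probabilistic, and it does not apply in the plane.
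\end{abstract}

\section{Introduction}

A multi-layer perceptron (MLP) with one sigmoidal hidden layer computes a finite sum
\begin{equation}\label{eq:net}
G(z)=\sum_{j=1}^m\alpha_j\,\sigma\big(\ip{w_j}{z}+\theta_j\big),\qquad \sigma(t)=\frac1{1+e^{-t}},\quad z\in\R^d .
\end{equation}
Such sums are universal approximators \cite{Cybenko}. For classification, the quantitative question is how large the width $m$ must be before $\{G\ge0\}$ can take a prescribed shape.

Chu and Kuo \cite{CK} give a constructive answer, guided by tropical geometry. For a convex target they circumscribe a polytope and place one steep gate on each facet. Hausdorff error $\varepsilon$ then costs $O(\varepsilon^{-1/2})$ gates for a planar body of bounded curvature, and $O(\varepsilon^{-(d-1)/2})$ gates for a ball in $\R^d$. By Dudley's theorem \cite{Dudley}, the latter count suffices for every convex body in the unit ball. For polytopes it is optimal.

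In this work we show that it is not optimal for sigmoids. Let $\wid(C,\varepsilon)$ be the least width for which $\{G\ge0\}$ contains $C$ and lies within $\varepsilon$ of it, with no restriction on the weights. Fix $d\ge3$. Uniformly over all convex bodies $C$ in the unit ball, we prove
\begin{equation}\label{eq:main1}
\wid(C,\varepsilon)\lesssim\frac{\varepsilon^{-(d-1)/2}}{(\log(1/\varepsilon))^{c_d}},\qquad c_d=\frac1{40d^4}.
\end{equation}
Let $\mathcal K_r$ consist of those bodies inside which a ball of fixed radius $r\le1/4$ rolls freely. For this class we find the exact power of the logarithm:
\begin{equation}\label{eq:main2}
\frac{\varepsilon^{-(d-1)/2}}{\log(1/\varepsilon)}
\ \lesssim\ \sup_{C\in\mathcal K_r}\wid(C,\varepsilon)\ \lesssim\
\frac{\varepsilon^{-(d-1)/2}}{\log(1/\varepsilon)}\,\big(\log\log(1/\varepsilon)\big)^{2d+2}.
\end{equation}

The source of the saving is as follows. The boundary consists of about $\varepsilon^{-(d-1)/2}$ patches of diameter $\sqrt\varepsilon$, and a facet takes care of one patch. There are, however, about $\varepsilon^{-d/2}$ distinguishable slabs of thickness $\sqrt\varepsilon$ that cut \emph{through} the body. Curvature makes the traces of different slabs on the boundary overlap very little. Hence the choice of one slab can carry order $\log(1/\varepsilon)$ bits about the shape.

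\paragraph{Related work.}
Dudley's bound has been refined for skinny bodies by Arya, da Fonseca and Mount \cite{AFM}, with the same worst case. Cheang and Barron \cite{CB} showed that a vote of half-spaces can beat every polytope for the Euclidean ball in high dimension. Log-sum-exp networks give smooth approximations of convex functions \cite{CGP}, and a similar sum serves as our coarse approximation. We know of no earlier $o(\varepsilon^{-(d-1)/2})$ bound for \eqref{eq:net} that is uniform over convex bodies, or over $\mathcal K_r$.

For functions of smoothness $s$ in $k$ variables, one sigmoidal layer attains the rate $m^{-s/k}$ \cite{Mhaskar}; recent versions on domains and spheres appear in \cite{FW,LMX}. With $s=2$ and $k=d-1$ this is again Dudley's count. Capacity arguments give lower bounds of the form $(m\log m)^{-s/k}$ \cite{MM}, and logarithmic gains are known for deeper ReLU networks \cite{SYZ}. Our lower bound is a routine argument of this kind, based on \cite{BW}. The contribution of this paper is the upper bounds.

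Several ingredients have precedents. Sparse regression codes approximate a vector in $\R^N$ by order $N/\log N$ columns of an independent Gaussian matrix \cite{VST}; here the columns must be ridge functions. Our central limit lemma follows Zhai's method \cite{Zhai}, which we run with fewer summands than dimensions. Transport bounds between random networks and Gaussian processes were studied in \cite{EMS}. Our covariance formula is a form of the ridgelet identity \cite{Candes}. Lemma~\ref{lem:round} is related to the rolling-ball estimate of \cite{SW}, and to the use of a body together with its polar in \cite{AFM}.

Section~\ref{sec:prelim} fixes notation and recalls the facet gates. Section~\ref{sec:lower} proves the lower bound. Section~\ref{sec:round} isolates the round part of a convex boundary. Section~\ref{sec:clt} approximates Gaussian vectors by short sums, and Section~\ref{sec:fit} uses this to fit functions along the round part. Section~\ref{sec:main} builds the classifier, and Section~\ref{sec:end} lists limitations and open questions.

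\section{Sigmoidal MLPs and Supporting Half-Spaces}\label{sec:prelim}

Let $B$ be the closed unit ball of $\R^d$, and let $\Nb_t(S)=S+tB$. We write
\[
k=d-1,\qquad M=\varepsilon^{-k/2},\qquad L=\log(1/\varepsilon),\qquad \ell=\log L .
\]
The dimension $d$ and a radius $r\in(0,1/4]$ are fixed. Implied constants and small constants $c>0$ may depend on $d$ and $r$, but not on $\varepsilon$ or on the body. We always take $\varepsilon$ sufficiently small in terms of these constants. We often use that $e^{-c\ell^2}$ is smaller than every fixed power of $1/L$.

\begin{definition}[Width]
A \emph{network of width $m$} is a function \eqref{eq:net} with arbitrary real parameters. For a nonempty compact convex set $C$, let $\wid(C,\varepsilon)$ be the least width of a network with
\[
C\subseteq\{z\in\R^d:G(z)\ge0\}\subseteq\Nb_\varepsilon(C).
\]
Such a decision set is within Hausdorff distance $\varepsilon$ of $C$.
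\end{definition}

\begin{definition}[Bounded curvature]
The class $\mathcal K_r$ consists of the bodies $C=C_0+rB\subseteq B$ with $C_0$ nonempty, compact and convex. By Blaschke's rolling theorem, it contains every $C^2$ convex body in $B$ whose principal curvatures are at most $1/r$.
\end{definition}

Except in Section~\ref{sec:lower} and in the statement of Theorem~\ref{thm:main}, $C$ is a convex body with
\begin{equation}\label{eq:fat}
rB\subseteq C\subseteq 2B .
\end{equation}

\begin{definition}[Support pairs]
Let $\mathcal S$ be the set of pairs $(x,u)$, where $x\in\partial C$ and $u$ is an outward unit normal at $x$. We give it the metric $|x-y|+|u-v|$. A pair $(y,v)$ \emph{serves} $(x,u)$ if $|u-v|\le\frac12$ and $\ip{y-x}{v-u}\le\varepsilon/4$.
\end{definition}

Since $\ip{y-x}{u}\le0$, a pair $(y,v)$ that serves $(x,u)$ satisfies
\begin{equation}\label{eq:serve}
\ip{x+tu-y}{v}\ge\tfrac78t-\tfrac14\varepsilon>\tfrac12\varepsilon\qquad(t\ge\varepsilon).
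\end{equation}
Any two pairs have $\ip{y-x}{v-u}\ge0$, so $(x,u)\mapsto x+u$ is a bi-Lipschitz map onto $\partial(C+B)$. Radial projection then shows that $\mathcal S$, like $\partial C$, is bi-Lipschitz equivalent to the unit sphere. In particular, a subset of $\mathcal S$ of diameter $t$ is served by $O(1+(t/\sqrt\varepsilon)^k)$ pairs. This is Dudley's argument. The next lemma applies the gates of \cite{CK} to only part of the boundary.

\begin{lemma}[Facet gates]\label{lem:cut}
Let $\varepsilon\le\delta\le\frac14$ and $\mathcal G\subseteq\mathcal S$. Suppose that $p$ pairs serve $\mathcal S\setminus\mathcal G$. Let $G$ be a network of width $m$ that is positive on $C$, and negative at $x+tu$ whenever $(x,u)\in\mathcal G$ and $\varepsilon\le t\le\delta$. Then $\wid(C,\varepsilon)\le m+p+O(\delta^{-k/2})$.
\end{lemma}

\begin{proof}
Add $O(\delta^{-k/2})$ pairs that serve all of $\mathcal S$ with $\delta$ in place of $\varepsilon$. For each pair $(y,v)$ in the two families, subtract from $G$ the gate
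\[
(2\sup|G|+1)\,\sigma\big(\kappa(\ip{z-y}{v}-\varepsilon/2)\big).
\]
Every $z\notin\Nb_\varepsilon(C)$ has the form $x+tu$ with $t>\varepsilon$. Either $G(z)<0$, or one of the new sigmoids exceeds $\frac12$ at $z$, by \eqref{eq:serve}. In both cases the new network is negative at $z$. On $C$, the gates tend to zero uniformly as $\kappa\to\infty$.
\end{proof}

\section{A warm-up: the lower bound}\label{sec:lower}

We use a theorem of Bartlett and Williamson \cite{BW}. On inputs from $\{-D,\dots,D\}^d$, the classifiers $\1\{G\ge0\}$ given by networks \eqref{eq:net} with $W$ real parameters have VC dimension $O(W\log(WD))$.

\begin{theorem}\label{thm:lower}
Let $d\ge2$. For every small $\varepsilon$ there is $C\in\mathcal K_r$ such that every network with $\1\{G\ge0\}=\1_C$ on $B\setminus\Nb_\varepsilon(\partial C)$ has width $\gtrsim M/L$. In particular, $\wid(C,\varepsilon)\gtrsim M/L$.
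\end{theorem}

\begin{proof}
Fix a smooth $\chi:\R^d\to[0,1]$ supported in $B$, with $\chi(0)=1$. Let $t$ be a large constant times $\sqrt\varepsilon$, and choose $\gtrsim M$ unit vectors $u_i$ that are $2t$-separated. For signs $\xi_i=\pm1$, put
\[
h_\xi(u)=\tfrac12+3\varepsilon\sum_i\xi_i\,\chi\big((u-u_i)/t\big),\qquad |u|=1 .
\]
The perturbation has $C^2$ norm $O(\varepsilon/t^2)$, so $h_\xi-\frac14$ is a support function. Hence $h_\xi$ is the support function of a body $C_\xi\in\mathcal K_{1/4}\subseteq\mathcal K_r$.

The boundary point of $C_\xi$ with normal $u_i$ is $(\frac12+3\varepsilon\xi_i)u_i$. Thus $u_i/2$ is at distance $3\varepsilon$ from $\partial C_\xi$, and it lies inside exactly when $\xi_i=1$. Move each $u_i/2$ by at most $\varepsilon$ to a point of $(\varepsilon/d)\Z^d$. If width $m$ suffices for every $C_\xi$, these points are shattered. Therefore $m\log(m/\varepsilon)\gtrsim M$.
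\end{proof}

\begin{remark}[Hard gates in $\R^3$]\label{rem:hard}
Let $\Omega\subset\R^3$ be a Boolean combination of $m$ half-spaces with $B\subseteq\Omega\subseteq(1+\varepsilon)B$. For every unit vector $u$, the segment $[u,(1+2\varepsilon)u]$ meets a bounding plane. The vectors $u$ accounted for by one plane form a spherical zone of height at most $2\varepsilon$, which has relative area at most $\varepsilon$. Hence $m\ge1/\varepsilon=M$. So in $\R^3$ our upper bounds fail for networks of hard thresholds, whatever their depth.
\end{remark}

\section{The Round Part of a Convex Boundary}\label{sec:round}

Very flat and very sharp parts of a boundary need few facets. The following lemma removes them.

\begin{lemma}\label{lem:round}
Let $\ell\le Q\le L$ and $\Lambda=Q^{4d+4}$. There is $\mathcal E\subseteq\mathcal S$ such that $O(M/Q)$ pairs serve $\mathcal S\setminus\mathcal E$, and every $(x,u)\in\mathcal E$ satisfies
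\begin{align}
\ip{x-z}{u}&\ge|x-z|^2/\Lambda-\Lambda\varepsilon&&\text{for all }z\in C,\label{eq:outer}\\
|u-v|&\le\Lambda\big(|x-y|+\sqrt\varepsilon\big)&&\text{for all }(y,v)\in\mathcal S.\label{eq:inner}
\end{align}
\end{lemma}

We call $x$ a \emph{round point} if $(x,u)\in\mathcal E$ for some $u$.

\begin{proof}
Put $\tau=Q\sqrt\varepsilon$, $\tau'=\sqrt\varepsilon/(100Q)$ and $\lambda=Q^{4k+1}$. Partition $\mathcal S$ into the Voronoi cells of a maximal $\tau$-separated set. There are $O(M/Q^k)$ cells, and each is served by $O(Q^k)$ pairs.

\textbf{Step 1: thin cells.}
Call a cell with center $(x_0,u_0)$ \emph{thin} if, for some unit vector $e\perp u_0$, either $|\ip{x-x_0}{e}|\le\tau'$ throughout the cell or $|\ip{u-u_0}{e}|\le\tau'$ throughout the cell. Let $\Pi$ be the projection onto $\{e,u_0\}^\perp$. For two members of a thin cell, splitting along $e$, $u_0$ and $\Pi$ gives
\[
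\ip{y-x}{v-u}\le4\tau\tau'+2\tau^3+\tfrac14\big|\Pi(y+v)-\Pi(x+u)\big|^2 .
\]
The points $\Pi(x+u)$ lie in a $(k-1)$-dimensional ball of radius $\tau$. Taking a $\frac12\sqrt\varepsilon$-net of them, we serve the cell with $O(Q^{k-1})$ pairs. All thin cells together need $O(M/Q)$ pairs.

\textbf{Step 2: regular directions.}
Let $f$ be either the gauge or the support function of $C$. It is convex, positively homogeneous and $O(1)$-Lipschitz. Call a unit vector $a$ \emph{regular} if $f$ is differentiable at $a$ and
\begin{equation}\label{eq:regular}
f(z)\le\ip{\nabla f(a)}{z}+\lambda|z-a|^2\qquad(z\in\R^d).
\end{equation}
We claim that the irregular directions have spherical measure $O(1/\lambda)$.

The nonnegative measure $\Delta f$ has bounded mass on $3B$. By the Hardy--Littlewood inequality, all $a$ with $1\le|a|\le2$, outside a set of volume $O(1/\lambda)$, are points of differentiability with $\Delta f(a+tB)\le c\lambda t^d$ for all $t\le1$. For such $a$, the convex function $f-\ip{\nabla f(a)}{\cdot}$ is nonnegative and vanishes at $a$. By Green's formula its mean over $a+tB$ is $O(c\lambda t^2)$. By the sub-mean-value property, so is its maximum over $a+\frac t2B$. For $|z-a|\ge\frac12$ we use the Lipschitz bound instead. For small $c$, homogeneity now shows that $a/|a|$ is regular, which proves the claim.

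\textbf{Step 3: the other cells.}
Attach to a pair $(x,u)$ the vectors $(a,p)=(x,u/\ip xu)$ if $f$ is the gauge, and $(a,p)=(u,x)$ if $f$ is the support function. In both cases $p\in\partial f(a)$, $|a|\asymp|p|\asymp1$ and $\ip au\ge r$. The pair $(x,u)$ is a Lipschitz function of the directions of $a$ and $p$.

Fix a cell that is not thin, and let $(a_0,p_0)$ belong to its center. Let $W$ be the convex hull of $(1\pm\tau)a_0$ and the vectors $a$ of all members. The function $f_0=f-\ip{p_0}{\cdot}$ is nonnegative and vanishes on the ray of $a_0$. For members, $f_0(a)\le\ip{p-p_0}{a-a_0}=O(\tau^2)$. Hence $f_0=O(\tau^2)$ on $W$.

Every width of $W$ exceeds $c\tau'$. Suppose otherwise, and write the unit direction of small width as $\alpha e+\beta u_0$, with $e\perp u_0$ a unit vector. Its inner product with $a_0$ is $O(\tau'/\tau)=o(1)$, so $|\alpha|\gtrsim1$. Members satisfy $|\ip{a-a_0}{u_0}|\le\tau^2$, and hence
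\[
|\ip{a-a_0}{e}|\le(c\tau'+\tau^2)/|\alpha|\le\tau'
\]
for small $c$. The cell would then be thin.

So $W$ contains a ball of radius $\gtrsim\tau'$. On the concentric ball of half the radius, all subgradients of $f_0$ have norm $O(\tau^2/\tau')=O(Q^3\sqrt\varepsilon)$. Let $\Theta$ be the set of directions of this smaller ball. It has measure $\gtrsim(\tau')^k$. Since $\partial f$ is constant along rays, every pair with $a/|a|\in\Theta$ lies within $O(Q^3\sqrt\varepsilon)$ of the center. Consequently each direction lies in the sets $\Theta$ of $O(Q^{2k})$ cells. By Step~2, the number of cells whose $\Theta$ contains no regular direction is
\[
O\big(Q^{2k}/(\lambda(\tau')^k)\big)=O(M/Q^{k+1}).
\]
Discard these cells, for both choices of $f$, along with the thin cells. They are served by $O(M/Q)$ pairs. Let $\mathcal E$ be the union of the remaining cells.

\textbf{Step 4: the two inequalities.}
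Suppose that the vector $a$ of a pair has a regular direction, and that $\ip q\cdot\le f$. Rescale \eqref{eq:regular} by $|a|$ and take $z=a+|a|(q-p)/(2\lambda)$. This gives
\[
|p-q|^2\lesssim\lambda\ip{p-q}{a}.
\]
For the support function, this says that the pair $(x_1,u_1)$ has $|x_1-z|^2\lesssim\lambda\ip{x_1-z}{u_1}$ for all $z\in C$. For the gauge, call the pair $(x_2,u_2)$ and take $q=v/\ip yv$. Then $\ip{p-q}{x_2}\le\ip{p-q}{x_2-y}$, so $|u_2-v|\lesssim\lambda|x_2-y|$ for all $(y,v)\in\mathcal S$.

Each $(x,u)\in\mathcal E$ is within $O(Q^3\sqrt\varepsilon)$ of a pair of each kind. The triangle inequality gives \eqref{eq:inner}. Finally, \eqref{eq:outer} follows from
\[
\ip{x-z}{u}\ge\ip{x_1-z}{u}\ge\frac{c|x_1-z|^2}{\lambda}-O(Q^3\sqrt\varepsilon)|x_1-z|
\ge\frac{c|x-z|^2}{4\lambda}-O(\lambda Q^6\varepsilon).\qedhere
\]
\end{proof}

\section{Gaussian Vectors from Few Summands}\label{sec:clt}

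Write $W_2(X,Y)$ for the infimum of $(\E\|X-Y\|^2)^{1/2}$ over all couplings. Talagrand's inequality \cite{Talagrand} states that $W_2(X,Z)^2\le2\,\mathrm{KL}(X\|Z)$ when $Z$ is a standard Gaussian vector. The relative entropy is in turn at most the $\chi^2$ divergence.

\begin{lemma}\label{lem:clt}
Let $X$ be a symmetric random vector in $\R^N$ with covariance $I$ and $|X|^2\le2N$. Let $X'$ and $X_{ij}$ be independent copies of it, and let $Z$ be standard Gaussian. For integers $m\ge\sqrt N$ and $J\ge0$, the sum $T_J=\sum_{j=1}^J\sum_{i=1}^m(2^jm)^{-1/2}X_{ij}$ satisfies
\[
W_2(T_J,Z)\le2^{-J/2}\sqrt N+O\Big(\frac{e^{N/m}}m\big(\E\ip X{X'}^4\big)^{1/2}\Big).
\]
\end{lemma}

\begin{proof}
Take $Z$ independent of the other vectors, and put $q=1/(m+1)$. By Mehler's formula (see also \cite[Lemma~4.1]{Zhai}), the divergence of $\sqrt qX+\sqrt{1-q}\,Z$ from $Z$ satisfies $1+\chi^2=\E e^{\alpha+\beta}$, where
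\[
\alpha=\frac{q\ip X{X'}}{1-q^2},\qquad
\beta=-\frac N2\log(1-q^2)-\frac{q^2(|X|^2+|X'|^2)}{2(1-q^2)} .
\]
By symmetry we may replace $e^\alpha$ by $\cosh\alpha\le1+\alpha^2/2+\alpha^4e^{|\alpha|}$. We have $|\alpha|\le2N/m$ and $|\beta|=O(Nq^2)=O(1)$. Moreover,
\[
\E\beta=-\tfrac12Nq^2+O(Nq^4),\qquad \E\alpha^2=Nq^2+O(Nq^4).
\]
The leading terms cancel, so $\E e^\beta(1+\alpha^2/2)=1+O(N^2q^4)$. Since $\E\ip X{X'}^4\ge N^2$, we obtain
\[
\chi^2\lesssim m^{-4}e^{2N/m}\,\E\ip X{X'}^4 .
\]
Talagrand's inequality gives $W_2(m^{-1/2}X+Z,\sqrt{1+1/m}\,Z)\lesssim\sqrt{\chi^2}$.

Adding the same independent vector to both arguments does not increase $W_2$. So we can replace the summands of $S=m^{-1/2}\sum_iX_{i1}$ by Gaussians one at a time, which yields
\[
\Delta:=W_2(S+Z,\sqrt2Z)\lesssim m\sqrt{\chi^2}.
\]
Finally, $\sqrt2\,T_J$ is the sum of $S$ and an independent copy of $T_{J-1}$. Hence $W_2(T_J,Z)\le2^{-1/2}(W_2(T_{J-1},Z)+\Delta)$. Iterating from $T_0=0$ proves the lemma.
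\end{proof}

\begin{remark}
For an orthogonal dictionary, $\E\ip X{X'}^4=N^3$. Any polynomial saving over this value absorbs the factor $e^{N/m}$ for some $m=O(N/\log N)$. In the next section, curvature supplies that saving.
\end{remark}

\section{Fitting Functions Along the Round Part}\label{sec:fit}

Let $\gamma_h$ be the centered Gaussian density on $\R^d$ with covariance $h^2I$, and let $\gamma=\gamma_1$. In this section constants may also depend on $b$.

\begin{proposition}\label{prop:fit}
Let $d\ge3$, fix $b\ge1$, and let $\mathcal E$ be as in Lemma~\ref{lem:round}. Let $L^{-b}\sqrt\varepsilon\le h\le\sqrt\varepsilon$. Let $\mathcal U$ be a family of cubes of the grid $h\Z^d$, each of which meets $\Nb_h(\partial C)$ and lies in a ball of radius $L^b\sqrt\varepsilon$ about a round point. Let $g$ be measurable and compactly supported, with $|g|\le L^b$.

Then there is a network $Y$ of width $O(h^{-k}\ell^{d+3}/L)$ such that $|Y|\le L^{O(1)}$ on $3B$, and
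\[
|Y-g*\gamma_h|\le L^{-b}
\]
on all but at most $L^{-b}h^{-k}$ cubes of $\mathcal U$.
\end{proposition}

\begin{proof}
Dilate space by $R=1/h$, so that $\log R\asymp L$. The cubes become unit cubes, and their union $U\subseteq3RB$ has volume $O(R^k)$. For $x\in U$, let $u(x)$ be the normal of a pair in $\mathcal E$ chosen for its cube. By \eqref{eq:outer} and \eqref{eq:inner}, there is $P$ with $L\le P\le L^{O(1)}$ such that, for all $x,y\in U$,
\begin{equation}\label{eq:scaled}
\ip{x-y}{u(x)}\ge\frac{|x-y|^2}{PR}-P,\qquad |u(x)-u(y)|\le\frac{P(|x-y|+1)}R .
\end{equation}
The first inequality has two consequences.
\begin{enumerate}
\item[(a)] On a line with unit direction $e$, the points of $U$ with $|\ip{u(x)}e|\ge\alpha$ have total length at most $2P/\alpha$. Indeed, if $\ip{u(x)}e\ge\alpha$ and $x+te\in U$, then $t\le P/\alpha$.
\item[(b)] If $\alpha^2R\ge P$ and $\ip{x-y}{u(x)}\le\alpha|x-y|+\alpha^2R$, then $|x-y|\le2P\alpha R$.
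\end{enumerate}
Let $\eta=L^{-b_1}$, where the large constant $b_1$ is chosen at the end. We write $\lessapprox$ for an inequality up to a factor $L^{O(1)}$, whose exponent may depend on $b_1$.

\textbf{Step 1: a random ridge function.}
Let $n\in\{d,d+1\}$ be odd, and let $\phi$ be a multiple of the derivative of order $(n-1)/2$ of $e^{-t^2/2}$. Let $\omega\in\R^d$ consist of the first $d$ coordinates of a uniform unit vector in $\R^n$. Independently, choose a random sign and a number $t$ with density $\mu(t)=e^{-|t|/R}/(2R)$. Put
\[
a(x)=\pm\,\mu(t)^{-1/2}\phi\big(\ip\omega x-t\big).
\]
By Plancherel's theorem and polar coordinates in $\R^n$,
\[
\E\,a(x)a(y)\ \propto\ \E\int_\R|\zeta|^{n-1}e^{-\zeta^2}e^{i\zeta\ip\omega{x-y}}\,d\zeta\ \propto\ e^{-|x-y|^2/4}.
\]
Normalize $\phi$ so that this covariance is $(\gamma*\gamma)(x-y)$. It is then the covariance of the Gaussian field $Z=\gamma*\mathcal W$, where $\mathcal W$ is white noise. The covariance operator $\Gamma$ on $L^2(U)$ satisfies $0\preceq\Gamma\preceq I$ and $\tr\Gamma=O(R^k)$.

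Let $S=\{x\in U:|\ip\omega x-t|\le L\}$. Then $|a|\lesssim\sqrt R$ on $U$, and $|a|\le e^{-L^2/4}$ on $U\setminus S$. Call $(\omega,t)$ \emph{transversal} if $|\omega|\ge\eta$ and $\dist(u(y),\R\omega)\ge\eta$ for all $y\in S$. Put $a_0=a$ in that case, and $a_0=0$ otherwise.

Suppose that $x\in S$, that $|\omega|\ge\eta$, and that some $y\in S$ violates transversality. Then $\ip{y-x}{u(y)}\le\eta|x-y|+2L/\eta$, so (b) gives $|x-y|\le2P\eta R$. By \eqref{eq:scaled}, $\dist(u(x),\R\omega)\le4P^2\eta$. For fixed $x$, the event that this holds or that $|\omega|<\eta$ depends only on $\omega$, and has probability $O(P^2\eta)$. Also $\E[a(x)^2\mid\omega]=\|\phi\|_2^2$. Hence the covariance $\Gamma_0$ of $a_0$ satisfies
\begin{equation}\label{eq:trunc}
0\preceq\Gamma_0\preceq\Gamma,\qquad\tr(\Gamma-\Gamma_0)=O(P^2\eta R^k).
\end{equation}

\textbf{Step 2: two slabs overlap little.}
Let $\nu=1/(4d)$, and let primes denote an independent copy. We show that
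\begin{equation}\label{eq:fourth}
\E\ip{a_0}{a_0'}_{L^2(U)}^4\lessapprox R^{3k-2\nu}.
\end{equation}
Assume that both samples are transversal. Choose an orthonormal basis with $e_1\parallel\omega$ and $\omega'\in\operatorname{span}(e_1,e_2)$. The set $S$ has extent $\lessapprox1$ along $e_1$. At each of its points, $|\ip u{e_j}|\ge\eta/\sqrt d$ for some $j\ge2$. By (a) and Fubini's theorem,
\begin{equation}\label{eq:vol}
\text{a subset of $S$ of diameter $\Delta$ has volume}\lessapprox\Delta^{d-2}.
\end{equation}
In particular, $|\ip{a_0}{a_0'}|\lessapprox R^k$ always.

Let $\vartheta$ be the angle between the lines $\R\omega$ and $\R\omega'$, and put $\vartheta_0=R^{-1+2\nu}$. If $\vartheta\ge\vartheta_0$, then $S\cap S'$ has extent $\lessapprox R^{1-2\nu}$ along $e_2$. By (a), the part of $S\cap S'$ where $|\ip u{e_j}|\ge R^{-\nu}$ for some $j\ge3$ has volume
\[
\lessapprox R^\nu\cdot R^{1-2\nu}\cdot R^{d-3}=R^{d-2-\nu}.
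\]
For $x,y$ in the remaining part, $\ip{x-y}{u(x)}\lessapprox R^{-\nu}|x-y|+R^{1-2\nu}$. By (b), that part has diameter $\lessapprox R^{1-\nu}$. Since $d\ge3$, \eqref{eq:vol} shows that its volume is also $\lessapprox R^{d-2-\nu}$. Thus $|\ip{a_0}{a_0'}|\lessapprox R^{k-\nu}$, unless $\vartheta<\vartheta_0$ and $S\cap S'\neq\emptyset$.

The event $\vartheta<\vartheta_0$ has probability $O(\vartheta_0^k)$. Given it, and given $\omega,\omega',t$, the condition $S\cap S'\ne\emptyset$ confines $t'$ to an interval of length $\lessapprox R\vartheta_0$. So the exception has probability $\lessapprox\vartheta_0^d=R^{-k-1/2}$. Since $\E\ip{a_0}{a_0'}^2=\tr\Gamma_0^2=O(R^k)$, we obtain
\[
\E\ip{a_0}{a_0'}^4\lessapprox R^{2k-2\nu}R^k+R^{4k}R^{-k-1/2},
\]
which proves \eqref{eq:fourth}.

\textbf{Step 3: a short sum imitates $Z$.}
On each cube, replace $a_0$ by its Taylor polynomial of degree less than $p=\lceil\ell\rceil$. Integrating over $t$, we see that the mean square error at each point is at most
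\[
d^p\|\phi^{(p)}\|_2^2/(p!)^2\le O(1)^p/p!\le\eta .
\]
The piecewise polynomials form a space of dimension $O(R^k\ell^d)$. So the eigenvalues of $\Gamma_0$ beyond the first $O(R^k\ell^d)$ have sum $O(\eta R^k)$. Let $\Pi$ project onto the span of the eigenvectors with eigenvalue at least $\eta$. Its rank $N$ is then $O(R^k\ell^d)$, and
\begin{equation}\label{eq:tail}
\tr(\Gamma_0-\Gamma_0\Pi)=O(\eta R^k\ell^d).
\end{equation}
We may assume $N\ge1$, since otherwise $T=0$ satisfies \eqref{eq:W2} below.

The vector $X=\Gamma_0^{-1/2}\Pi a_0$ has covariance $I$, and
\[
\E\ip X{X'}^4=\|\E X^{\otimes4}\|^2\le\eta^{-4}\|\E a_0^{\otimes4}\|^2\lessapprox R^{3k-2\nu}.
\]
Reweight the law of $(\omega,t)$ by the density $\varrho=\frac12(1+|X|^2/N)\ge\frac12$, and divide $a_0$ and $X$ by $\sqrt\varrho$. This preserves symmetry and all covariances. It makes $|X|^2\le2N$, and it multiplies $\E\ip X{X'}^4$ by at most $4$.

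Take $J=\lceil\log_2(1/\eta)\rceil$, and take $m\asymp R^k\ell^d/L$ large enough that $e^{N/m}\le R^{\nu/2}$. Let $T$ be the sum in Lemma~\ref{lem:clt}, formed from copies of the reweighted $a_0$. The lemma bounds the distance from $\Gamma_0^{-1/2}\Pi T$ to a standard Gaussian by $\sqrt{\eta N}$ plus a term $\lessapprox R^{(k-\nu)/2}$.

Apply the contraction $\Gamma_0^{1/2}$ to both vectors. Then add $(I-\Pi)T$ to the first, and an independent Gaussian of covariance $\Gamma-\Gamma_0\Pi$ to the second. By \eqref{eq:trunc} and \eqref{eq:tail},
\begin{equation}\label{eq:W2}
W_2(T,Z)^2=O(P^2\eta R^k)\qquad\text{in }L^2(U).
\end{equation}

\textbf{Step 4: passing to sigmoids.}
The Fourier transform of $\sigma'$ is $\pi\zeta/\sinh(\pi\zeta)$. Hence $\phi=\chi*\sigma'$, where $\widehat\chi$ is entire and has Gaussian decay in horizontal strips. In particular, $|\chi(t)|\lesssim e^{-2|t|}$. By Poisson summation, the difference between $\tau\sum_{i\in\Z}\chi(i\tau)\sigma'(\cdot-i\tau)$ and $\phi$ has Fourier transform
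\[
\widehat{\sigma'}(\zeta)\sum_{j\ne0}\widehat\chi(\zeta+2\pi j/\tau),
\]
whose $L^2$ norm is $O(e^{-1/\tau})$. Dropping the terms with $|i|>\tau^{-2}$ costs the same. Take $1/\tau$ to be a large multiple of $\ell$, and replace $\sigma'$ by a difference quotient with a small step. We obtain a network $\tilde\phi$ of width $O(\ell^2)$ with $\|\phi-\tilde\phi\|_2^2\le\eta$. This network and its first two derivatives are $O(e^{-|t|})$.

Replace $\phi$ by $\tilde\phi$ in each summand of $T$, keeping the scalar factors. The result is a network $\tilde T$ of width $O(Jm\ell^2)=O(R^k\ell^{d+3}/L)$. The signs are independent, so $\E\|T-\tilde T\|_{L^2(U)}^2=O(\eta R^k)$. Thus \eqref{eq:W2} also holds for $\tilde T$.

At a fixed $x\in3RB$, the summands of $\tilde T$ are independent and centered. They are bounded by $O(\sqrt{R/m})=O(1)$ and have total variance $O(1)$. The same holds for their first derivatives. Deterministically, the first and second derivatives of $\tilde T$ are $R^{O(1)}$ on $3RB$. Bernstein's inequality on a net of $R^{O(1)}$ points shows that, with probability $1-o(1)$,
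\begin{equation}\label{eq:sup}
|\tilde T|+|\nabla\tilde T|\le L^2\quad\text{on }3RB .
\end{equation}

\textbf{Step 5: the target as a difference of Gaussian fields.}
Let $K=L^{2b+1}$. For each unit grid cube $I$ with $\|g\1_I\|_2>0$, put
\[
g_I=g\1_I/\|g\1_I\|_2,\qquad s_I=\|g\1_I\|_2/K\le L^{-b-1}.
\]
The laws $N(0,1)$ and $N(s_I,1)$ are within total variation distance $s_I$. So there are standard normal variables $\xi_I,\xi_I'$ with $\xi_I'=\xi_I+s_I$, except with probability at most $s_I$. Choose these pairs independently for different $I$. Use them as the coefficients of two white noises along the orthonormal functions $g_I$, and let the two noises agree on the orthogonal complement. The resulting fields $Z,Z'$ satisfy
\[
K(Z'-Z)-g*\gamma=K\sum_I(\xi_I'-\xi_I-s_I)\,g_I*\gamma .
\]
Fix a cube of $U$. The terms with $I$ within distance $\ell$ of it all vanish, except with probability $O(\ell^dL^{-b-1})$. The sum of the other terms has expected supremum $O(Ke^{-c\ell^2})$ on the cube. So the left side is at most $\eta$ in absolute value on the cube, except with probability $o(L^{-b})$.

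By the gluing lemma, we can couple networks $\tilde T$ and $\tilde T'$ to $Z$ and $Z'$ as in \eqref{eq:W2}. Put $Y=K(\tilde T'-\tilde T)$. The expected number of cubes on which $Y-K(Z'-Z)$ has $L^2$ norm above $\eta^{1/4}$ is $O(K^2P^2\eta^{1/2}R^k)$. For large $b_1$ this is $o(L^{-b}R^k)$.

By Markov's inequality, there is an outcome in which both networks satisfy \eqref{eq:sup}, and $Y-g*\gamma$ has $L^2$ norm at most $2\eta^{1/4}$ on all but $L^{-b}R^k$ cubes. This difference is $O(KL^2)$-Lipschitz. If its absolute value reaches $L^{-b}$ on a cube, then its squared $L^2$ norm there is $\gtrsim L^{-2b}(KL^{b+2})^{-d}$. For large $b_1$ this exceeds $4\eta^{1/2}$, which completes the proof.
\end{proof}

\section{Binary Classifiers on Convex Bodies}\label{sec:main}

\begin{theorem}[Single-layer MLP below Dudley's bound]\label{thm:main}
Let $d\ge3$, and let $\varepsilon$ be sufficiently small.
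\begin{enumerate}
\item[(i)] Every nonempty compact convex set $C\subseteq B$ has $\wid(C,\varepsilon)=O\big(ML^{-1/(40d^4)}\big)$, with constants depending only on $d$.
\item[(ii)] Every $C\in\mathcal K_r$ has $\wid(C,\varepsilon)=O\big(M\ell^{2d+2}/L\big)$, with constants depending only on $d$ and $r$.
\end{enumerate}
\end{theorem}

Together with Theorem~\ref{thm:lower}, this gives \eqref{eq:main1} and \eqref{eq:main2}. The classifier compares two functions. One is a short exponential sum $\Phi$ that increases steeply across $\partial C$. The other is a network $Y$ that varies slowly across $\partial C$ and reproduces the boundary values of $\Phi$.

\begin{proof}
We first arrange \eqref{eq:fat}. In case (ii) a translation suffices. In case (i), John's theorem gives an affine image $C'$ of $C+\frac\varepsilon2B$ with $d^{-1}B\subseteq C'\subseteq B$. The inverse map is $2d$-Lipschitz, so $\wid(C,\varepsilon)\le\wid(C',\varepsilon/(4d))$. We may therefore work with $C'$ and $r=1/(2d)$.

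Let $Q=L^{1/(40d^4)}$ in case (i), and $Q=L$ in case (ii). Take $\Lambda$ and $\mathcal E$ from Lemma~\ref{lem:round}, and set
\[
A=\Lambda^d,\quad D=\Lambda^{10d^2},\quad\delta=D\varepsilon,\quad s=\sqrt{\Lambda\delta},\quad
h=\begin{cases}\sqrt\varepsilon/D&\text{in case (i)},\\ \sqrt\varepsilon/\ell&\text{in case (ii)}.\end{cases}
\]
Note that $A,D\le L^{O(1)}$, and that $h/\delta$ exceeds every fixed power of $L$.

\textbf{Step 1: a coarse exponential sum.}
Choose pairs $(x_j,u_j)\in\mathcal E$ whose \emph{centers} $x_j$ form a maximal $(s/\Lambda)$-separated set of round points. There are $O((\Lambda/\delta)^{k/2})$ centers. A ball of radius $ts$, with $t\ge1$, contains $O((t\Lambda)^k)$ of them. Choose $w_j\in(ds)^{-1}\Z^d$ with $|w_j-u_j/\delta|\le1/s$, and put
\[
E_j(z)=e^{\ip{w_j}{z-x_j}},\qquad\Phi=\sum_jE_j .
\]
If $z\in C$ and $|z-x_j|=ts$, then \eqref{eq:outer} gives $\log E_j(z)\le1-t^2+t$. Moving $z$ by at most $\delta$ changes $\log E_j$ by at most $2$. So $E_j(z)\lesssim e^{-|z-x_j|^2/(2s^2)}$ on $\Nb_\delta(C)$. Summing over the centers gives
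\begin{equation}\label{eq:decay}
\sum_{j:\,|z-x_j|\ge ts}E_j(z)\le Ae^{-t^2/4}\qquad(z\in\Nb_\delta(C),\ t\ge0).
\end{equation}
If $(x,u)\in\mathcal E$ and $|x-x_j|\le s/\Lambda$, then $\ip{x_j-x}{u_j}\le|x_j-x||u_j-u|\le2\delta$ by \eqref{eq:inner}. Hence
\begin{equation}\label{eq:floor}
\Phi\ge e^{-5}\quad\text{within distance $\delta$ of every round point.}
\end{equation}

\textbf{Step 2: the function to be fitted.}
Let $\psi$ be the signed distance to $\partial C$, negative inside $C$. Put $g=\Phi e^{-\psi/\delta}$ where $|\psi|\le2\sqrt\varepsilon$, and $g=0$ elsewhere. We claim that $g\le A$, and that
\begin{equation}\label{eq:smooth}
|g*\gamma_h-g|=o(1)\,\frac{g+1}D\qquad\text{uniformly on }\{|\psi|\le\sqrt\varepsilon\}.
\end{equation}

Let $|\psi(z)|\le2\sqrt\varepsilon$. Write $z=y+\psi(z)v$, where $(y,v)\in\mathcal S$ and $y$ is a nearest boundary point. Then $\nabla\psi(z)=v$ for almost every $z$. Put $t_j=|y-x_j|/s$ and $\beta_j=\ip{x_j-y}{u_j}/\delta$. By \eqref{eq:outer} and \eqref{eq:inner},
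\[
\beta_j\ge\max(0,t_j^2-1),\qquad|w_j-v/\delta|\le2\Lambda^2(1+t_j)/s .
\]
So the terms $g_j=E_je^{-\psi/\delta}$ satisfy
\[
\log g_j(z)=\ip{w_j}{y-x_j}+\psi(z)\ip{w_j-v/\delta}{v}
\le-\beta_j+2t_j+1\le O(1)-\frac{\beta_j}4-\frac{t_j^2}2 .
\]
Also $\nabla g_j=g_j(w_j-v/\delta)$. Summing over $j$ gives $g\le A$ and $|\nabla g|\le A\Lambda^2/s\le D^{-1/4}\varepsilon^{-1/2}$.

In \eqref{eq:smooth}, the part of $\gamma_h$ outside $\sqrt\varepsilon B$ contributes $O(Ae^{-c\ell^2})=o(1/D)$. In case (i), the gradient bound shows that the rest contributes $O(D^{-5/4})$, as required.

In case (ii), $\psi=\dist(\cdot,C_0)-r$ near $\partial C$, so $\nabla\psi$ is $O(1)$-Lipschitz there. Since $y-rv+ru_j\in C$, we also have $r|u_j-v|^2/2\le\beta_j\delta$. It follows that $\|\nabla^2g_j\|\lesssim g_j(1+\beta_j)/\delta$ almost everywhere. The terms with $\beta_j>8\log A$ have sum $O(1/\delta)$, and the others have sum $O(\ell g/\delta)$. By the gradient bound, $g\le g(z)+1$ on $z+\sqrt\varepsilon B$ when $|\psi(z)|\le\sqrt\varepsilon$. The linear Taylor term integrates to zero over this ball. The remaining error is $O(h^2\ell(g+1)/\delta)=O((g+1)/(\ell D))$. This proves \eqref{eq:smooth}.

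\textbf{Step 3: the classifier.}
Let $\mathcal U$ consist of the grid cubes that contain a point $z$ with $|\psi(z)|\le h$ and $|z-x_j|\le\ell s$ for some $j$. Apply Proposition~\ref{prop:fit} to $g$, with a large constant $b$. Call a cube \emph{exceptional} if the approximation fails on it. Let $c_0=10^{-4}$. By \eqref{eq:smooth}, on every other cube of $\mathcal U$,
\begin{equation}\label{eq:Y}
|Y-g|\le c_0(g+1)/D .
\end{equation}
Delete all centers within distance $\ell s$ of an exceptional cube. Let $\Phi_*$ be the sum of the remaining $E_j$. With $n=\lceil A\ell^2\rceil$ and $A_1=4\sup_{3B}|Y|+4\le L^{O(1)}$, define
\[
F=\Big(1+\frac1{4D}\Big)Y+\frac{3c_0}D-\Phi_*+A_1\Big(1-\frac{\Phi_*}A\Big)^n .
\]
By \eqref{eq:decay}, the last term is nonnegative on $\Nb_\delta(C)$. Its purpose is to dominate $Y$ at the points of $C$ where $Y$ has not been fitted.

Let $\mathcal G$ consist of the pairs $(x,u)\in\mathcal E$ with $x$ at distance at least $3\ell s$ from every exceptional cube. By \eqref{eq:inner}, one exceptional cube excludes a set of pairs of diameter $O(\Lambda\ell s)$. This set is served by $L^{O(1)}$ pairs, with an exponent that does not depend on $b$. For large $b$, it follows that $O(M/Q)$ pairs serve $\mathcal S\setminus\mathcal G$.

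\textbf{Step 4: the sign of $F$.}
We first show that $F\ge c_0/D$ on $C$. Let $z\in C$. If $\Phi_*(z)\le A/(2n)$, then the last term of $F$ is at least $A_1/2$, and $F(z)\ge1$.

Otherwise $\Phi_*(z)\ge1/(3\ell^2)$. By \eqref{eq:decay}, some remaining center $x_j$ within $\ell s$ of $z$ has $E_j(z)\ge L^{-O(1)}$. On the other hand, $\log E_j(z)\le\psi(z)/\delta+\ell$. Hence $\psi(z)\ge-O(\ell\delta)\ge-h$. So $z$ lies in a cube of $\mathcal U$, and this cube is not exceptional because $x_j$ was kept. Now \eqref{eq:Y} and $\Phi_*(z)\le g(z)$ give
\[
DF(z)\ge g/4-2c_0(g+1)+3c_0\ge c_0 .
\]

Next let $z=x+tu$, with $(x,u)\in\mathcal G$ and $\varepsilon\le t\le\delta$. Then $z$ lies in a cube of $\mathcal U$ that is not exceptional, and every deleted center is at distance at least $\ell s$ from $z$. By \eqref{eq:decay} and \eqref{eq:floor},
\[
\Phi_*(z)\ge\Phi(z)-o(1/D)\ge(1+1/D)g(z)-o(1/D),\qquad g(z)\ge e^{-6}.
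\]
The last term of $F$ is therefore at most $A_1e^{-c\ell^2}=o(1/D)$. Thus
\[
DF(z)\le-\tfrac34g+2c_0(g+1)+3c_0+o(1)\le-c_0 .
\]

\textbf{Step 5: the width.}
It remains to approximate $F$ by a short network, with error $o(1/D)$ on $\Nb_\delta(C)$. Expand
\[
(1-\Phi_*/A)^n=\sum_{i=0}^n\binom ni(-A)^{-i}\sum_{j_1,\dots,j_i}E_{j_1}\cdots E_{j_i}.
\]
Drop every product that has two centers more than $2ns$ apart. For each $z$, such a product has a center farther than $ns$ from $z$. By \eqref{eq:decay}, dropping these products changes $F$ by at most $A_1n2^ne^{-n^2/4}=o(1/D)$.

Each remaining product is a multiple of $e^{\ip wz}$, where $w=w_{j_1}+\dots+w_{j_i}$ lies in the lattice $(ds)^{-1}\Z^d$. By \eqref{eq:inner}, $|w-iw_{j_1}|=O(n^2\Lambda^2/s)$. Since $n\le2\Lambda^{d+2}$, the number of distinct vectors $w$, including the $w_j$ themselves, is
\[
O\big((\Lambda/\delta)^{k/2}\,n\,(n^2\Lambda^2)^d\big)=O(M/Q).
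\]
Each exponential costs one unit, because $e^\kappa\sigma(\ip wz-\kappa)\to e^{\ip wz}$ uniformly on compact sets as $\kappa\to\infty$.

The resulting network has the signs found in Step~4. Lemma~\ref{lem:cut} gives
\begin{equation}\label{eq:total}
\wid(C,\varepsilon)=O\big(M/Q+h^{-k}\ell^{d+3}/L\big).
\end{equation}
In case (i), $h^{-k}=MD^k=MLQ^{-40d^2}$, so the right side is $O(M/Q)$. In case (ii), $h^{-k}=M\ell^{d-1}$, so it is $O(M\ell^{2d+2}/L)$.
\end{proof}

\paragraph{Complexity and accuracy.}
The first term of \eqref{eq:total} counts the facet gates and the exponentials. The second counts the units that cut through the body. In case (ii), the factor $\ell^{2d+2}$ has four sources: $\ell^{d-1}$ from the mesh, $\ell^d$ from the Taylor polynomials, $\ell$ from the number of rounds $J$, and $\ell^2$ from expressing $\phi$ through sigmoids.

\section{Conclusions}\label{sec:end}

In fixed dimension $d\ge3$, one gate per facet is not the most economical way to classify convex bodies with a single sigmoidal layer. Under bounded curvature, the worst-case width of the construction in \cite{CK} can be divided by $(\log(1/\varepsilon))^{1-o(1)}$, and by at most $O(\log(1/\varepsilon))$. By Remark~\ref{rem:hard}, in $\R^3$ this gain disappears when the sigmoids are replaced by hard thresholds.

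\paragraph{Limitations.}
The upper bounds are asymptotic existence results. They use signed output weights and several different slopes, and we give no efficient algorithm for finding them. The overlap estimate \eqref{eq:fourth} is proved only for $d\ge3$. The lower bound concerns classifiers that are correct outside an $\varepsilon$-band around the boundary, which is a stronger requirement than Hausdorff closeness alone.

\paragraph{Future Works.}
Three questions remain open: (i) whether the exponent $c_d$ in \eqref{eq:main1} can be raised to $1-o(1)$ without a curvature bound; (ii) whether some power of $\log\log(1/\varepsilon)$ is necessary in \eqref{eq:main2}; and (iii) where the planar worst case lies between $\varepsilon^{-1/2}/\log(1/\varepsilon)$ and $\varepsilon^{-1/2}$.

\begin{thebibliography}{99}\small
\bibitem{AFM} S.~Arya, G.~D. da Fonseca and D.~M. Mount. Optimal area-sensitive bounds for polytope approximation. arXiv:2306.15648.
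\bibitem{BW} P.~L. Bartlett and R.~C. Williamson. The VC dimension and pseudodimension of two-layer neural networks with discrete inputs. \emph{Neural Comput.} 8, 1996.
\bibitem{CGP} G.~C. Calafiore, S.~Gaubert and C.~Possieri. Log-sum-exp neural networks and posynomial models for convex and log-log-convex data. arXiv:1806.07850.
\bibitem{Candes} E.~J. Cand\`es. Harmonic analysis of neural networks. \emph{Appl. Comput. Harmon. Anal.} 6, 1999.
\bibitem{CB} G.~H.~L. Cheang and A.~R. Barron. A better approximation for balls. \emph{J. Approx. Theory} 104, 2000.
\bibitem{CK} Y.-S. Chu and Y.-C. Kuo. From universal approximation theorem to tropical geometry of multi-layer perceptrons. arXiv:2510.15012.
\bibitem{Cybenko} G.~Cybenko. Approximation by superpositions of a sigmoidal function. \emph{Math. Control Signals Systems} 2, 1989.
\bibitem{Dudley} R.~M. Dudley. Metric entropy of some classes of sets with differentiable boundaries. \emph{J. Approx. Theory} 10, 1974.
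\bibitem{EMS} R.~Eldan, D.~Mikulincer and T.~Schramm. Non-asymptotic approximations of neural networks by Gaussian processes. \emph{COLT}, 2021.
\bibitem{FW} Z.~Fu and Y.~Wang. Optimal Sobolev approximation by deterministic and random shallow sigmoidal networks. arXiv:2608.19797.
\bibitem{LMX} J.~Li, T.~Mao and J.~Xu. Sharp approximation on the sphere by linearized shallow networks with analytic activations. arXiv:2609.26276.
\bibitem{MM} V.~E. Maiorov and R.~Meir. On the near optimality of the stochastic approximation of smooth functions by neural networks. \emph{Adv. Comput. Math.} 13, 2000.
\bibitem{Mhaskar} H.~N. Mhaskar. Neural networks for optimal approximation of smooth and analytic functions. \emph{Neural Comput.} 8, 1996.
\bibitem{SW} C.~Sch\"utt and E.~Werner. The convex floating body. \emph{Math. Scand.} 66, 1990.
\bibitem{SYZ} Z.~Shen, H.~Yang and S.~Zhang. Optimal approximation rate of ReLU networks in terms of width and depth. \emph{J. Math. Pures Appl.} 157, 2022.
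\bibitem{Talagrand} M.~Talagrand. Transportation cost for Gaussian and other product measures. \emph{Geom. Funct. Anal.} 6, 1996.
\bibitem{VST} R.~Venkataramanan, T.~Sarkar and S.~Tatikonda. Lossy compression via sparse linear regression: computationally efficient encoding and decoding. \emph{IEEE Trans. Inform. Theory} 60, 2014.
\bibitem{Zhai} A.~Zhai. A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018. arXiv:1602.05565.
\end{thebibliography}

\end{document}
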